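# Adaptively Delayed Star Subgradient Methods for Constrained Quasi-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The delayed star subgradient method of Pankoon and Nimana minimizes a continuous quasi-convex function over a closed convex subset of $\mathbb R^n$ on which the minimum is attained. Its convergence theory assumes bounded delays, so a fixed fraction of the iterations must compute a new star subgradient. We show that exponentially fewer evaluations suffice when the method chooses its own delays. For any bounded positive step sizes and any $\varepsilon\in(0,1]$, our first delay rule computes $O(\log N)$ star subgradients in $N$ iterations, with a constant that grows rapidly with $n$ and $1/\varepsilon$. It satisfies the classical error bound of the undelayed method with a factor $1+\varepsilon$ inserted. For square-summable, nonsummable step sizes, the iterates reach a solution or converge to one, without a Hölder condition. On compact sets, a second rule needs $O(n\log N)$ evaluations and has a weaker error bound. For $n\ge3$ and step sizes $1/\sqrt{k+1}$, this count is asymptotically optimal, up to an absolute constant, among deterministic delay rules of comparable accuracy.

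**Keywords:** adaptive delay; quasi-convex optimization; star subgradient; oracle complexity; nested convex sets

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex and $X$ is closed and convex. We write $X^*$ for the solution set, assumed nonempty, and $f^*$ for the optimal value. Fractional programs are a standard source of such problems.

The star subgradient method for (1) was analyzed by Kiwiel [2] and Konnov [3], and an inexact version by Hu et al. [4]. Because star subgradients can be expensive, Pankoon and Nimana [1] introduced the delayed iteration

$$x_{k+1}=P_X(x_k-\alpha_k g_{k-\tau_k}),\qquad x_0\in X. \tag{2}$$

Here $\alpha_k>0$, $0\le\tau_k\le k$, and $g_j$ is a unit star subgradient at $x_j$. They assume $\tau_k\le\tau$, a Hölder condition, and nonincreasing step sizes with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. They prove that $\liminf f(x_k)=f^*$, and that $\operatorname{dist}(x_k,X^*)\to0$ if $f$ is coercive or $X$ is compact. If $\sum\alpha_k^2<\infty$ and the method stops at an optimal iterate, they prove convergence to a solution [1] (Theorems 1, 2 and 4). They leave open how often a star subgradient can be reused.

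Fix $x^*\in X^*$ and put

$$R=\|x_0-x^*\|,\quad A_N=\sum_{k=0}^N\alpha_k,\quad S_N=\sum_{k=0}^N\alpha_k^2,\quad \omega(r)=\max_{\|x-x^*\|\le r}f(x)-f^*.$$

Let $Q_N$ be the number of star subgradients evaluated for iterations $0,\dots,N$. Without delays, $Q_N=N+1$ and the best error is at most $\omega\big((R^2+S_N)/(2A_N)\big)$; see [2,5,6] for bounds of this kind. Bounded delays force $Q_N\ge(N+1)/(\tau+1)$.

Our main result, Theorem 3, keeps the iteration (2) and the given step sizes, and chooses only the delays. For every $\varepsilon\in(0,1]$, it gives

$$\min_{k\le N}f(x_k)-f^*\le\omega\Big((1+\varepsilon)\frac{R^2+S_N}{2A_N}\Big),\qquad Q_N\le C(n,\varepsilon)\Big(1+\ln\frac{A_N}{\alpha_0}\Big). \tag{3}$$

Unless an iterate is optimal, the three convergence conclusions of [1] persist, with no Hölder condition and no monotonicity of the step sizes. The constant $C(n,\varepsilon)$ is exponential in $n^2$. For compact $X$, Theorem 4 reduces the coefficient of $\ln A_N$ to $40n+1$, at the price of a weaker error bound. Theorem 5 is a lower bound for deterministic rules. The savings require that the method control its delays, but Theorems 1 and 2 also cover imposed bounded delays.

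Unbounded delays have been treated for smooth problems by using rapidly decreasing step sizes [7], and in asynchronous stochastic optimization by adapting the step sizes to the delays [8]. Adaptive reuse of old oracle answers appears in lazy conditional gradient methods [9] and lazily aggregated gradients [10]. Cutting-plane methods have long been known to reach accuracy $\delta$ with $O(n\log(1/\delta))$ oracle calls [11,12], and we do not improve that complexity. Those methods place their query points freely, whereas (2) can only take a prescribed step against a star subgradient. We know of no earlier result of the form (3).

Our proofs borrow several ideas. Asking for a fraction of the attainable depth in each stored cut resembles the level method [14]. Lemma 2 uses recursion on sections, as in nested convex body chasing [15,16]. Comparison with a moving point comes from dynamic regret analysis [17]. The second rule adapts the method of inscribed ellipsoids [12,13].

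Section 2 collects the tools. Section 3 presents the methods and their analysis, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

The norm is Euclidean, and $P_X$ is the metric projection onto $X$, which is nonexpansive. A vector $g$ is a *star subgradient* of $f$ at $x$ if $\langle g,y-x\rangle\le0$ whenever $f(y)<f(x)$. The function $\omega$ is nondecreasing and tends to $0$ as $r\to0$. If $f-f^*\le L\operatorname{dist}(\cdot,X^*)^p$ on $\mathbb R^n$, then $\omega(r)\le Lr^p$.

**Fact 1** ([4], Lemma 2.1). *A quasi-convex function on $\mathbb R^n$ has a unit star subgradient at every point.*

**Fact 2** ([18], Lemma 5.31). *If $a_k,\zeta_k\ge0$, $a_{k+1}\le a_k+\zeta_k$ and $\sum\zeta_k<\infty$, then $\{a_k\}$ converges.*

For a sequence generated by (2), write

$$j_k=k-\tau_k,\qquad J_k=\{j_0,\dots,j_k\},\qquad J_{-1}=\emptyset,\qquad s_j(x)=\langle g_j,x_j-x\rangle .$$

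Thus $Q_N=|J_N|$. We call $s_j(x)$ the *slack* of $x$ in cut $j$. Nonexpansiveness gives $\|x_{k+1}-x_k\|\le\alpha_k$ and, for all $u\in X$,

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2+\alpha_k^2-2\alpha_k\big(s_{j_k}(u)-s_{j_k}(x_k)\big). \tag{4}$$

The next lemma is standard; compare [2,3,6].

**Lemma 1.**

*(i) If $x_j\notin X^*$, then $s_j(x^*)>0$ and $f(x_j)-f^*\le\omega(s_j(x^*))$.*

*(ii) Let $X^*$ be bounded and $r>0$. Then $\inf\{f(x):x\in X,\ \operatorname{dist}(x,X^*)\ge r\}>f^*$. Moreover, there is $\delta(r)>0$ such that $s_j\ge\delta(r)$ on $X^*$ whenever $\operatorname{dist}(x_j,X^*)\ge r$.*

**Proof.** (i) The open set $\{f<f(x_j)\}$ lies in $\{s_j\ge0\}$, hence in $\{s_j>0\}$, and it contains $x^*$. The point $z=x^*+s_j(x^*)g_j$ has $s_j(z)=0$. Thus $f(z)\ge f(x_j)$, while $\|z-x^*\|=s_j(x^*)$.

(ii) We may assume that the set in question is nonempty. Let $m>f^*$ be the minimum of $f$ on the compact set $\{x\in X:\operatorname{dist}(x,X^*)=r\}$. If $x\in X$ and $\operatorname{dist}(x,X^*)\ge r$, the segment $[x^*,x]$ meets this set, so $f(x)\ge m$ by quasi-convexity. By compactness, $f<m$ on some $\delta(r)$-neighborhood of $X^*$. For every $x^*\in X^*$, the point $z$ of part (i) lies outside that neighborhood. □

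Nested convex sets admit central points that move only a bounded total distance.

**Lemma 2.** *Let $C_0\supset\dots\supset C_M$ be nonempty compact convex subsets of an $n$-dimensional Euclidean affine space, with $\operatorname{diam}C_0\le D$. There are $c_k\in C_k$ such that*

$$\sum_{k<M}\|c_{k+1}-c_k\|\le(2^{n+1}-2)D\qquad\text{and}\qquad s(c_k)\ge4^{-n}\max_{C_k}s$$

*for every affine function $s$ that is nonnegative on $C_k$.*

**Proof.** We use induction on $n$; the cases $n=0$ and $D=0$ are trivial. Put $D_i=2^{-i}D$, and let block $i\ge0$ consist of the indices $k$ with $D_i/2<\operatorname{diam}C_k\le D_i$. The blocks are consecutive intervals. Any remaining sets are equal to one singleton, whose point we take as $c_k$.

In the last set of a nonempty block $i$, choose $p,q$ with $\|p-q\|>D_i/2$, and let $H$ be their perpendicular bisector. The sections $C_k\cap H$ in this block are nonempty and nested. Choose $c_k$ by applying the induction hypothesis to them.

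Let $z\in C_k$. One of the segments $[p,z]$ and $[q,z]$, say the second, meets $H$ at a point $z'=(1-\mu)q+\mu z$. Since $\|z'-q\|>D_i/4$ and $\|z-q\|\le D_i$, we have $\mu\ge1/4$. As $s(q)\ge0$,

$$s(c_k)\ge4^{1-n}s(z')\ge4^{-n}s(z).$$

The movement inside block $i$ is at most $(2^n-2)D_i$, and the move leaving it is at most $D_i$. Summing $(2^n-1)D_i$ over $i$ gives the length bound. □

## 3. Algorithms and Convergence Results

We first prove convergence under a condition that limits the slack of a reused cut and allows any age. We then construct delay rules that rarely evaluate.

### 3.1. Convergence under a Slack Condition

Fix $\varepsilon\in(0,1]$ and put $t=\varepsilon\,8^{-n-4}$. Let $\rho_k$ be the least of the numbers $\alpha_0,2\alpha_0,4\alpha_0,\dots$ that is at least $2\max_{i\le k}\|x_i-x_0\|$. Define

$$K_k=\{x\in X:\ \|x-x_0\|\le\rho_k,\ \ s_j(x)\ge0\text{ for all }j\in J_{k-1}\}.$$

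Set $w_{j,k}=\max_{K_k}s_j$ if $j\in J_{k-1}$ and $K_k\neq\emptyset$, and $w_{j,k}=0$ otherwise. Write $w_k=w_{j_k,k}$.

**Assumption 1.** *There are numbers $\eta_k\ge0$ such that $s_{j_k}(x_k)\le t\,w_k+\eta_k$ for all $k$.*

**Assumption 2.** *For each compact set $C\subset X\setminus X^*$, we have $\|x_k-x_{j_k}\|\to0$ along the indices $k$ with $x_k\in C$.*

Put $e_k=\alpha_k^2+2\alpha_k\eta_k$ and $E_N=\sum_{k\le N}e_k$. The term $tw_k$ in Assumption 1 need not be small compared with the step size, yet it costs only a factor $1+\varepsilon/4$.

**Theorem 1.** *Suppose that Assumption 1 holds and that none of $x_0,\dots,x_N$ is optimal. Then*

$$2\sum_{k=0}^N\alpha_k\big(s_{j_k}(x^*)+tw_k\big)\le(1+\varepsilon/4)(R^2+E_N). \tag{5}$$

*Consequently, under Assumption 1 alone,*

$$\min_{k\le N}f(x_k)-f^*\le\omega\Big((1+\varepsilon/4)\frac{R^2+E_N}{2A_N}\Big). \tag{6}$$

**Proof.** Let $T=\{k\le N:w_k>0\}$, and group its elements by the value of $\rho_k$. In the group with value $\rho$, the sets $K_k$ are nonempty and nested, with diameter at most $2\rho$. Choose $c_k\in K_k$ by Lemma 2. For $k\notin T$, put $c_k=c_{k'}$, where $k'$ is the next element of $T$, or $c_k=x^*$ if there is none. Then

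$$s_{j_k}(c_k)\ge4^{-n}w_k\qquad(0\le k\le N). \tag{7}$$

For $k\notin T$, this follows from $j_k\in J_{k'-1}$ or from Lemma 1(i).

Put $c_{-1}=x^*$ and $\Lambda=\sum_{k=0}^N\|c_k-c_{k-1}\|$. A group with value $\rho$, together with the move into it from the preceding group, contributes at most $(2^{n+1}-1)2\rho$. The distinct values of $\rho$ sum to at most $2\rho_N$. The moves from and to $x^*$ contribute at most $R+\rho_N$ each. Hence

$$\Lambda\le2R+2^{n+3}\rho_N. \tag{8}$$

Set

$$\lambda=2\cdot4^nt=\varepsilon2^{-n-11},\qquad u_k=(1-\lambda)x^*+\lambda c_k\in X,\qquad b_k=(1-\lambda)s_{j_k}(x^*)+tw_k\ge0 .$$

By (7) and Assumption 1, $s_{j_k}(u_k)-s_{j_k}(x_k)\ge b_k-\eta_k$. Thus (4) gives

$$\|x_{k+1}-u_k\|^2+2\alpha_kb_k\le\|x_k-u_k\|^2+e_k. \tag{9}$$

For $0\le k\le N+1$, define

$$V_k=\Big(\|x_k-u_{k-1}\|^2+2\sum_{i<k}\alpha_ib_i+\sum_{i=k}^Ne_i\Big)^{1/2},\qquad B=V_0=(R^2+E_N)^{1/2}.$$

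Inequality (9) and the triangle inequality yield $V_{k+1}\le V_k+\|u_k-u_{k-1}\|$. Therefore $V_k\le B+\lambda\Lambda$, and

$$\|x_k-x_0\|\le V_k+\|u_{k-1}-x^*\|+R\le2B+2\lambda\Lambda .$$

Since $\alpha_0\le B$, it follows that $\rho_N\le8B+8\lambda\Lambda$. Substitution in (8) gives $\Lambda\le(2+2^{n+6})B+\Lambda/32$. Hence $\Lambda\le2^{n+7}B$ and $\lambda\Lambda\le\varepsilon B/16$. We obtain

$$2\sum_{k\le N}\alpha_kb_k\le V_{N+1}^2\le(1+\varepsilon/16)^2B^2\le(1-\lambda)(1+\varepsilon/4)B^2 .$$

This proves (5), because $b_k\ge(1-\lambda)(s_{j_k}(x^*)+tw_k)$.

Inequality (6) is trivial if one of $x_0,\dots,x_N$ is optimal. Otherwise, apply Lemma 1(i) to the smallest $s_{j_k}(x^*)$ in (5). □

The next lemma adapts the invariance argument of [1] (Theorem 2).

**Lemma 3.** *Suppose that Assumption 2 holds, $X^*$ is bounded, $\alpha_k\to0$ and $\liminf f(x_k)=f^*$. Then $\operatorname{dist}(x_k,X^*)\to0$ and $f(x_k)\to f^*$.*

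**Proof.** Put $d_k=\operatorname{dist}(x_k,X^*)$. Fix $r>0$ and let $\delta=\delta(r/2)$. For all large $k$ we have $\alpha_k\le\min\{r,\delta\}$, and $r\le d_k\le2r$ implies $\|x_k-x_{j_k}\|\le\min\{r,\delta\}/2$.

Consider such a $k$. If $r\le d_k\le 2r$, Lemma 1(ii) gives $s_{j_k}(u)-s_{j_k}(x_k)\ge\delta/2$ for all $u\in X^*$, so $d_{k+1}\le d_k$ by (4). If $d_k<r$, then $d_{k+1}<2r$. Thus $d_k\le2r$ implies $d_{k+1}\le2r$.

By Lemma 1(ii), $d_k<r$ infinitely often. Hence $\limsup d_k\le2r$, and so $d_k\to0$. The values converge by continuity of $f$ and compactness of $X^*$. □

**Theorem 2.** *Suppose that Assumption 1 holds with $\eta_k\to0$, that $\alpha_k\to0$ and $A_k\to\infty$, and that no iterate is optimal. Then:*

*(i) $\liminf f(x_k)=f^*$.*

*(ii) If $X^*$ is bounded and Assumption 2 holds, then $\operatorname{dist}(x_k,X^*)\to0$ and $f(x_k)\to f^*$.*

*(iii) If $\sum e_k<\infty$, then $\{x_k\}$ converges to a point of $X^*$.*

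**Proof.** Since $e_k/\alpha_k\to0$ and $A_N\to\infty$, we have $E_N/A_N\to0$. By (6), $\inf_kf(x_k)=f^*$. The infimum is not attained, which gives (i). Part (ii) follows from Lemma 3.

In (iii), inequality (5) shows that $\sum\alpha_kw_k<\infty$. For each $u\in X^*$, (4) and Lemma 1(i) give

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2+e_k+2t\alpha_kw_k .$$

By Fact 2, $\|x_k-u\|$ converges. The sequence is therefore bounded, and by (i) it has a cluster point $\bar x\in X^*$. Taking $u=\bar x$ gives $x_k\to\bar x$. □

**Remark 1.** Let $\tau_k\le\tau$, $\alpha_k\to0$ and $A_k\to\infty$. Both assumptions hold with $\eta_k=\sum_{i=j_k}^{k-1}\alpha_i\to0$, and $\sum\alpha_k\eta_k\le\tau\sum\alpha_k^2$.

In this case (i) and (ii) also hold when some iterates are optimal. If infinitely many are, (i) is immediate. Otherwise, sum (4) with $u=x^*$ from an index after which $x_{j_k}\notin X^*$, and apply Lemma 1(i). Lemma 3 then gives (ii). We thus recover Theorems 1, 2(ii) and 4 of [1] without the Hölder and monotonicity hypotheses.

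### 3.2. Adaptively Delayed Star Subgradient Method I

From now on, let

$$\eta_k=\frac{\varepsilon\alpha_0^3}{8A_k^2},\qquad \ell_k=1+\ln\frac{A_k}{\alpha_0},\qquad m_k=\Big(\frac{\ell_k^{1/n}-1}{2}\Big)^{1/2}.$$

For $k\ge1$ we have $\alpha_k/A_k^2\le1/A_{k-1}-1/A_k$. Hence $\sum\alpha_k\eta_k\le\varepsilon\alpha_0^2/4$ and

$$E_N\le(1+\varepsilon/2)S_N. \tag{10}$$

> **Algorithm 1** (ADSSM-I)
>
> **Initialization:** Choose $x_0\in X$, positive step sizes $\{\alpha_k\}$ and $\varepsilon\in(0,1]$.
>
> **Iterative Step:** Put $\theta_{j,k}=t\,w_{j,k}$. Call $j\in J_{k-1}$ *usable* if $s_j(x_k)\le\theta_{j,k}+\eta_k$. Call iteration $k$
>
> - *regular* if no index is usable;
> - *exploratory* if $\|x_k-x_0\|\le\alpha_0m_k$ and $m_k\|x_k-x_j\|>\alpha_0$ for all $j\in J_{k-1}$.
>
> In either case, compute and store $g_k$, and set $j_k=k$. Otherwise, let $j_k$ be a usable index that minimizes $\|x_k-x_j\|$. Compute $x_{k+1}=P_X(x_k-\alpha_kg_{j_k})$.
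>
> **Update:** $k:=k+1$.

**Remark 2.** The method uses no function values and no knowledge of $f^*$, $R$ or $\omega$. Each $w_{j,k}$ is the value of a convex program that does not involve $f$. It changes only when a cut is added or $\rho_k$ grows.

The exploratory iterations serve only to secure Assumption 2.

**Lemma 4.** *Run Algorithm 1 with arbitrary thresholds $\theta_{j,k}\ge0$.*

*(i) At most $\ell_N$ of the iterations $0,\dots,N$ are exploratory.*

*(ii) Let $X^*$ be bounded and $A_k\to\infty$. Suppose that there are $\bar x\in X^*$ and $\kappa>0$ with $\theta_{j,k}\ge\kappa s_j(\bar x)$ for all large $k$ and all $j\in J_{k-1}$. Then Assumption 2 holds.*

**Proof.** (i) The case $N=0$ is trivial. For $N\ge1$, the exploratory iterates lie in a ball of radius $\alpha_0m_N$ and are more than $\alpha_0/m_N$ apart. Comparing volumes bounds their number by $(1+2m_N^2)^n=\ell_N$.

(ii) Let $C\subset X\setminus X^*$ be compact, at distance $r>0$ from $X^*$. Since $m_k\to\infty$, for large $k$ the set $C$ lies within $\alpha_0m_k$ of $x_0$, and $\alpha_0/m_k\le\min\{r/2,\kappa\delta(r/2)\}$.

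Suppose that $x_k\in C$ and $j_k\ne k$. Then $k$ is not exploratory, so some $i\in J_{k-1}$ has $\|x_k-x_i\|\le\alpha_0/m_k$. In particular, $\operatorname{dist}(x_i,X^*)\ge r/2$, and

$$s_i(x_k)\le\kappa\delta(r/2)\le\kappa s_i(\bar x)\le\theta_{i,k}.$$

Thus $i$ is usable, and $\|x_k-x_{j_k}\|\le\alpha_0/m_k\to0$. □

**Lemma 5.** *In ADSSM-I, at most $2n(10+\log_2(1/\varepsilon))(1+2/t)^n\ell_N$ of the iterations $0,\dots,N$ are regular.*

**Proof.** At a regular iteration $k$, we have $x_k\in K_k$ and $w_{j,k}\ge s_j(x_k)>\eta_k$ for all $j\in J_{k-1}$. Hence the symmetric convex set

$$Z_k=\{y:\ \|y\|\le\rho_k,\ \ |\langle g_j,y\rangle|\le w_{j,k}\text{ for all }j\in J_{k-1}\}$$

contains the ball of radius $\eta_k$ about the origin. We claim that

$$Z_k\subset(\rho_k/\rho_i)^2Z_i\qquad\text{for regular }i<k. \tag{11}$$

If $\rho_k=\rho_i$, this follows from $K_k\subset K_i$. Otherwise put $\mu=\rho_i/(2\rho_k)\ge(\rho_i/\rho_k)^2$. For $z\in K_k$, the point $(1-\mu)x_i+\mu z$ lies in $K_i$, because $x_i\in K_i$ and $\|x_i-x_0\|\le\rho_i/2$. Therefore $w_{j,i}\ge\mu w_{j,k}$ for $j\in J_{i-1}$, which proves (11).

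It follows that $v_k=\operatorname{vol}(Z_k)/\rho_k^{2n}$ is nonincreasing along the regular iterations. Iteration $0$ is regular, $Z_0$ is a ball of radius $\rho_0=\alpha_0$, and $\rho_N\le4A_N$. So, for regular $k\le N$,

$$1\le\frac{v_0}{v_k}\le\Big(\frac{\rho_N^2}{\alpha_0\eta_N}\Big)^n\le\Big(\frac{128A_N^4}{\varepsilon\alpha_0^4}\Big)^n .$$

Give each regular $k\le N$ the label $\big(\log_2(\rho_k/\alpha_0),\lfloor\log_2(v_0/v_k)\rfloor\big)$. Both entries are nonnegative integers and are nondecreasing in $k$. With $a=\log_2(A_N/\alpha_0)$, the number of labels is at most

$$3+a+n\big(7+\log_2(1/\varepsilon)+4a\big)\le n\big(10+\log_2(1/\varepsilon)\big)\ell_N .$$

Fix a label, and let $p$ and $q$ be its first and last iterations. Then $\operatorname{vol}Z_p\le2\operatorname{vol}Z_q$. If $k$ has this label, then $x_k$ and $x_p$ lie in $K_p$ and within $\rho_p/2$ of $x_0$, so $x_k-x_p\in Z_p$. If $i<k$ both have this label, then

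$$\langle g_i,x_i-x_k\rangle=s_i(x_k)>tw_{i,k}.$$

Thus $x_i-x_k\notin tZ_k$, and by (11), $x_i-x_k\notin tZ_q$. The sets $x_k+(t/2)Z_q$ are therefore pairwise disjoint subsets of $x_p+(1+t/2)Z_p$. Comparing volumes shows that there are at most $2(1+2/t)^n$ of them. □

We can now prove the main result.

**Theorem 3.** *Let $\{x_k\}$ be generated by ADSSM-I with any positive step sizes. Then (3) holds for every $N$, with*

$$C(n,\varepsilon)=1+2n\big(10+\log_2(1/\varepsilon)\big)\big(1+2\cdot8^{n+4}/\varepsilon\big)^n .$$

*Suppose in addition that $\alpha_k\to0$, $\sum\alpha_k=\infty$, and no iterate is optimal. Then:*

*(i) $\liminf f(x_k)=f^*$.*

*(ii) If $X^*$ is bounded, then $\operatorname{dist}(x_k,X^*)\to0$ and $f(x_k)\to f^*$.*

*(iii) If $\sum\alpha_k^2<\infty$, then $\{x_k\}$ converges to a point of $X^*$.*

**Proof.** Lemmas 4(i) and 5 bound $Q_N$. Assumption 1 holds because a reused index is usable and a new index satisfies $s_k(x_k)=0$. The error bound follows from (6), (10) and $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$. Theorem 2 and (10) give (i) and (iii).

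Let $X^*$ be bounded. By (i) and Lemma 1(ii), the iterates have a cluster point $\bar x\in X^*$. The definition of $\rho_k$ gives $\|\bar x-x_0\|\le\rho_k$ for all large $k$, and then $\bar x\in K_k$ by Lemma 1(i). Thus $\theta_{j,k}\ge t\,s_j(\bar x)$ for $j\in J_{k-1}$. Lemma 4(ii) and Theorem 2(ii) give (ii). □

**Corollary 1.** *ADSSM-I has the following properties.*

*(i) If $R>0$ and $\alpha_k=R/\sqrt{N+1}$, then $\min_{k\le N}f(x_k)-f^*\le\omega\big((1+\varepsilon)R/\sqrt{N+1}\big)$ and $Q_N\le C(n,\varepsilon)(1+\ln(N+1))$.*

*(ii) If $\alpha_k=1/(k+1)$, the iterates reach a solution or converge to one, and $Q_N=O(\log\log N)$ for fixed $n$ and $\varepsilon$.*

*(iii) If $X^*$ contains a ball of radius $\delta$ and $\alpha_k=\alpha<2\delta/(1+\varepsilon)$, then some iterate is optimal.*

**Proof.** Parts (i) and (ii) follow by substitution in Theorem 3. For (iii), let $x^*$ be the center of the ball. Then $\omega$ vanishes on $[0,\delta)$, and its argument in (3) tends to $(1+\varepsilon)\alpha/2<\delta$. □

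For delays bounded by $\tau$, the condition corresponding to (iii) in [1] (Theorem 5) is $\alpha<2\delta/(2\tau+3)$.

### 3.3. Adaptively Delayed Star Subgradient Method II

Larger thresholds make the number of evaluations linear in $n$. In this subsection, $X$ is compact with diameter at most $D$, where $D>0$. For a symmetric positive definite matrix $U$, put $F(U)=\ln\det U-\operatorname{tr}U/(16D^2)$, and define

$$\Phi_k=\max\big\{F(U):\ c\in X,\ U\succ0,\ (g_j^\top Ug_j)^{1/2}\le s_j(c)\text{ for all }j\in J_{k-1}\big\}. \tag{12}$$

This is a convex program in $(c,U^{1/2})$. When it is feasible, the maximum is attained, since $F$ has compact superlevel sets. When it is infeasible, Lemma 1(i) shows that some $x_j$ with $j\in J_{k-1}$ is optimal.

> **Algorithm 2** (ADSSM-II)
>
> **Initialization:** Choose $x_0\in X$ and positive step sizes $\{\alpha_k\}$. Set $\varepsilon=1$ and $\gamma=20n/(20n+1)$.
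>
> **Iterative Step:** Stop if (12) is infeasible. Otherwise let $(c_k,U_k)$ solve (12), keeping the previous solution if no cut has been added. Perform the step of Algorithm 1 with the thresholds $\theta_{j,k}=\gamma s_j(c_k)$.
>
> **Update:** $k:=k+1$.

Part (i) below is a version of the volume inequality for inscribed ellipsoids [12,13], with the center constrained to $X$.

**Lemma 6.**

*(i) If iteration $k$ is regular and (12) is feasible at $k+1$, then $\Phi_{k+1}\le\Phi_k-1/10$.*

*(ii) If no $x_j$ with $j\in J_{k-1}$ is optimal, then $s_j(x^*)\le(8n+1)s_j(c_k)$ for all $j\in J_{k-1}$.*

**Proof.** (i) Put $(y,U)=(x_k,\gamma^2U_k)$, $(z,V)=(c_{k+1},U_{k+1})$ and $d=y-z$. Both pairs are feasible at iteration $k$, the first by regularity. Moreover,

$$F(U)\ge\Phi_k+2n\ln\gamma\ge\Phi_k-\tfrac1{10},\qquad \langle g_k,d\rangle=s_k(z)\ge(g_k^\top Vg_k)^{1/2}.$$

Write $U=MM^\top$ and $V=M\Sigma^2M^\top$, where $\Sigma=\operatorname{diag}(\sigma_i)\succ0$. We construct $W$ such that $((y+z)/2,W)$ is feasible at iteration $k$ and

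$$\det W\ge\tfrac98(\det U\det V)^{1/2},\qquad \operatorname{tr}W\le\tfrac12(\operatorname{tr}U+\operatorname{tr}V)+\tfrac14D^2. \tag{13}$$

*Case 1: some $\sigma_i\le1/2$.* Take $W=\frac14M(I+\Sigma)^2M^\top$. For $j\in J_{k-1}$,

$$(g_j^\top Wg_j)^{1/2}=\tfrac12\|(I+\Sigma)M^\top g_j\|\le\tfrac12\big(s_j(y)+s_j(z)\big),$$

which is feasibility. Also $W\preceq(U+V)/2$, and

$$\frac{\det W}{(\det U\det V)^{1/2}}=\prod_i\frac{(1+\sigma_i)^2}{4\sigma_i}\ge\frac98 .$$

*Case 2: all $\sigma_i>1/2$.* Take $G=M\Sigma M^\top$ and $W=G+dd^\top/4$. By the Cauchy–Schwarz inequality, $g_j^\top Gg_j\le s_j(y)s_j(z)$ for $j\in J_{k-1}$. Hence

$$g_j^\top Wg_j\le s_j(y)s_j(z)+\tfrac14\big(s_j(y)-s_j(z)\big)^2=s_j\big(\tfrac{y+z}2\big)^2 .$$

The trace bound follows from $G\preceq(U+V)/2$. Since $G\preceq2V$,

$$d^\top G^{-1}d\ge\frac{\langle g_k,d\rangle^2}{g_k^\top Gg_k}\ge\frac12 .$$

Thus $\det W=(1+d^\top G^{-1}d/4)\det G\ge\frac98(\det U\det V)^{1/2}$.

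In both cases, (13) and $\ln(9/8)-1/64>1/10$ give

$$\Phi_k\ge F(W)\ge\tfrac12\big(\Phi_k-\tfrac1{10}+\Phi_{k+1}\big)+\tfrac1{10},$$

which proves (i).

(ii) Put $d=x^*-c_k$, $\mu=1/(4n)$, $h=d^\top U_k^{-1}d$ and $U'=(1-2\mu)^2U_k+\mu^2dd^\top$. The slacks of $c_k$ and $x^*$ are nonnegative, so $|\langle g_j,d\rangle|\le s_j(c_k)+s_j(x^*)$. Therefore

$$(g_j^\top U'g_j)^{1/2}\le(1-2\mu)s_j(c_k)+\mu|\langle g_j,d\rangle|\le s_j(c_k+\mu d).$$

The pair $(c_k+\mu d,U')$ is thus feasible, and

$$0\ge F(U')-F(U_k)\ge2n\ln(1-2\mu)+\ln(1+\mu^2h)-\mu^2/16 .$$

As $(1-2\mu)^{2n}\ge1/4$, we get $1+\mu^2h\le4e^{1/256}<5$, so $h\le64n^2$. Finally,

$$s_j(x^*)-s_j(c_k)\le|\langle g_j,d\rangle|\le(h\,g_j^\top U_kg_j)^{1/2}\le8n\,s_j(c_k).\qquad\square$$

**Theorem 4.** *Let $X$ be compact with diameter at most $D$, and let $\{x_k\}$ be generated by ADSSM-II with any positive step sizes. If the method has not stopped by iteration $N$, then*

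$$Q_N\le1+\ell_N+20n\max\Big\{0,\ \ln\frac{32DA_N^2}{\alpha_0^3}\Big\}$$

*and*

$$\min_{k\le N}f(x_k)-f^*\le\omega\Big((20n+1)\frac{Q_ND^2+\frac32S_N}{2A_N}\Big). \tag{14}$$

*If $\alpha_k\to0$, $\sum\alpha_k=\infty$ and no iterate is optimal, then $\operatorname{dist}(x_k,X^*)\to0$ and $f(x_k)\to f^*$.*

**Proof.** The sequence $\Phi_k$ is nonincreasing, and $\Phi_0=2n\ln(4D)-n$. Let $k$ be the last regular iteration up to $N$, and put $\eta=\min\{\eta_N,4D\}$. The pair $(x_k,\eta^2I)$ is feasible at iteration $k$, so $\Phi_k\ge2n\ln\eta-n$. By Lemma 6(i), at most $20n\ln(4D/\eta)$ regular iterations precede $k$. Together with Lemma 4(i), this bounds $Q_N$.

For (14), we may assume that none of $x_0,\dots,x_N$ is optimal. For $k\le N$,

$$s_{j_k}(x_k)\le\gamma s_{j_k}(c_{k+1})+\eta_k .$$

Indeed, $c_{k+1}=c_k$ when a cut is reused, and $s_k(x_k)=0\le s_k(c_{k+1})$ when it is new. Put $u_k=(1-\gamma)x^*+\gamma c_{k+1}$. By (4),

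$$2(1-\gamma)\alpha_ks_{j_k}(x^*)\le\|x_k-u_k\|^2-\|x_{k+1}-u_k\|^2+e_k .$$

The point $u_k$ is constant on each of the $Q_N$ blocks of iterations that begin with an evaluation. On each block, the squared distances telescope to at most $D^2$. Summing, and using (10) and Lemma 1(i), proves (14).

Under the last hypotheses, $Q_N/A_N\to0$ and $S_N/A_N\to0$, so $\liminf f(x_k)=f^*$. By Lemma 6(ii), Lemma 4(ii) applies with $\kappa=\gamma/(8n+1)$. Lemma 3 completes the proof. □

## 4. A Lower Bound on the Number of Evaluations

Fix $X=[0,1]^n$, the point $x_0$ and the step sizes. A *deterministic delay rule* chooses $j_k$ in (2) from the iterates so far, their function values, and the star subgradients already computed. We use the resisting-oracle technique of [11], adding a covering argument to account for iterates at which nothing is evaluated.

**Theorem 5.** *Let $N,q$ be nonnegative integers and let $\delta>0$. Suppose that a deterministic delay rule ensures $Q_N\le q$ and $\min_{k\le N}f(x_k)-f^*<\delta$ for every $1$-Lipschitz quasi-convex $f$ and every choice of unit star subgradients. Then*

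$$q\ge n\log_2\frac1{8\delta}-\log_2\Big(1+\frac{A_N}\delta\Big).$$

**Proof.** Suppose instead that $2^{-q}>(1+A_N/\delta)(8\delta)^n$. Run the rule, reporting every function value as $\delta$ and maintaining a box, initially $X$. When a star subgradient is requested at $y$, bisect a longest side of the box. Keep one half, and return a signed coordinate vector $g$, such that $\langle g,y-x\rangle\ge0$ for all $x$ in that half. Stop after iteration $N$, or when request $q+1$ is made.

The final box has volume at least $2^{-q}$, and its sides differ by a factor of at most two. Hence all its sides exceed $4\delta$. Its points at distance at least $\delta$ from the boundary form a set of volume at least

$$2^{-n-q}>(1+A_N/\delta)(4\delta)^n .$$

The generated iterates lie on a polygonal path of length at most $A_N$. Their $\delta$-neighborhoods are therefore covered by at most $1+A_N/\delta$ balls of radius $2\delta$, each of volume at most $(4\delta)^n$. So there is a point $x^*$ whose open $\delta$-ball lies in the box and contains no iterate.

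Let $f(x)=\min\{\delta,\|x-x^*\|\}$. This function is quasi-convex and $1$-Lipschitz, with $f^*=0$. At each generated iterate its value is $\delta$, and its strict sublevel set is that open ball. All the answers were therefore valid for $f$. On this function the rule either makes $q+1$ requests or has error $\delta$, a contradiction. □

**Remark 3.** Let $\alpha_k=(k+1)^{-\beta}$ with $1/2\le\beta\le1$, and fix $n\ge3$. On this function class, both of our methods have error at most $A_N^{-1+o(1)}$. By Theorem 5, any deterministic rule with that guarantee needs at least $(n-2-o(1))\log_2A_N$ evaluations in the worst case. Thus the count of ADSSM-I has the optimal order in $N$. The count of ADSSM-II, at most $(40n+1+o(1))\ln A_N$, is asymptotically optimal up to an absolute constant.

## 5. Conclusions

When the delayed star subgradient method chooses its own delays, it needs only $O(1+\log(A_N/\alpha_0))$ star subgradients in fixed dimension. It keeps the undelayed error bound up to the factor $1+\varepsilon$ in (3), and it keeps the convergence properties of the bounded-delay method unless it reaches a solution exactly.

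This answers the reuse question of [1] in the following setting. Take fixed $n\ge3$, step sizes $1/\sqrt{k+1}$, and deterministic rules with error at most $N^{-1/2+o(1)}$ on $1$-Lipschitz quasi-convex functions over the cube. The best average number of uses per star subgradient that can be guaranteed is then of order $N/\log N$.

The results are theoretical. Both methods store all their cuts and solve auxiliary convex programs exactly, and the constant for ADSSM-I is too large to predict practical behavior. We do not know whether (3) can hold with a constant that is polynomial in $n$.
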